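# A Short Convergence Proof for Thresholded Gradient Descent in Sparse GCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse generalized correlation analysis (GCA) looks for a few variables that carry the linear dependence among several datasets. Gao and Ma estimate the loading matrix by thresholded gradient descent, and their main theorem says that the iterates approach the target geometrically until they reach the statistical error. We give a short proof of this theorem. The population gradient is a cubic polynomial whose linear part at the target splits, in the generalized eigenbasis, into blocks of size one and two. This shows that the population step is a contraction, and sampling error and thresholding are then handled by the triangle inequality. The argument needs neither sample eigenvectors nor eigenspace perturbation theory. It also yields a better contraction factor and a smaller statistical error.

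## 1 Introduction

Many studies record several groups of features on the same subjects and ask what the groups have in common. Generalized correlation analysis [10] addresses this question with linear combinations of the features. Let $\Sigma$ be the covariance matrix of a vector in $\mathbb R^p$ whose coordinates are divided into $k$ groups, and let $\Sigma_0$ be its block diagonal part. In the formulation of Gao and Ma [7], the leading $r$ loading vectors are the columns of a solution $A\in\mathbb R^{p\times r}$ to

$$
\underset{L}{\text{maximize}}\ \operatorname{Tr}(L^\top\Sigma L)\qquad\text{subject to}\quad L^\top\Sigma_0L=I_r. \tag{1}
$$

Sparse GCA assumes that $A$ has at most $s$ nonzero rows. The case $k=2$ is sparse canonical correlation analysis, and the case $k=p$ is sparse principal component analysis of a correlation matrix.

Gao and Ma replace the constraint in (1) by a penalty and alternate gradient steps with hard thresholding. Their main result, Theorem 4.1 in the arXiv version of [7], bounds the error of every iterate by a statistical term plus a geometrically decaying term. The present paper gives a simpler proof of that result.

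### 1.1 Main contributions

First, we derive the theorem from three elementary inequalities: one for the population gradient step, one for the sampling error of the gradient, and one for thresholding. Every iterate is compared directly with the population target. The only outside result in this derivation is the standard bound on the singular values of a Gaussian matrix.

Next, the proof gives a stronger conclusion. Let $s'$ be the number of rows kept by the algorithm, and let $\theta$ be the normalized step size defined in (4). The contraction factor improves from $1-\theta^2/64$ to $1-\theta/2$, and the factor $(s'/s)^{3/2}$ in the statistical error improves to $(s'/s)^{1/2}$.

Finally, we make explicit how the small constant in the sample size condition of [7] depends on $s'$, and we show that some dependence is necessary.

### 1.2 Related works

The only earlier proof known to us is that of [7]. Like the rank one analyses of Yuan and Zhang [17] and Tan et al. [13], it compares each iterate with the solution of a sample eigenproblem restricted to the current support. It computes the Hessian of the restricted sample objective, proves smoothness and a form of strong convexity on a neighborhood of that solution, and applies a gradient descent lemma from [4]. Sun's perturbation theorem for definite pairs [12] then links the restricted solutions to $A$, and a nuclear norm inequality controls thresholding. None of these steps is used here.

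Our ingredients have precedents in other problems. The combination of a population contraction with a uniform deviation bound comes from the analysis of the EM algorithm by Balakrishnan et al. [1], to which Wang et al. [15] added truncation. Tracking a matrix factor up to rotation is standard in low rank estimation [3, 14]. The objective is of the trace penalty type of Wen et al. [16], and a splitting of its Hessian into blocks of size one and two appears, for a weighted variant, in [8, Theorem 2.4]. Our thresholding inequality is a slightly cruder row version of the bound of Shen and Li [11] and uses the same comparison of averages; see also [9, Lemma 1]. Our contribution is to show that these ideas suffice for the full theorem of [7], with arbitrary rank and a general matrix $\Sigma_0$.

### 1.3 Organization of the paper

Section 2 recalls the algorithm and Section 3 states the results. Appendix A contains the complete proof of the main theorem. Appendix B proves the supplementary statements about the sample size condition.

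### 1.4 Notation

We write $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\mathcal O(r)$ for the orthogonal group. The set of nonzero rows of $L\in\mathbb R^{p\times r}$ is $\operatorname{supp}(L)$, and $L$ is *$m$-sparse* if $|\operatorname{supp}(L)|\le m$. For an index set $\mathcal I$, the matrix $L_{\mathcal I}$ is $L$ with the rows outside $\mathcal I$ set to zero. For a $p\times p$ matrix $M$, we denote by $M_{\mathcal{II}}$ the principal submatrix indexed by $\mathcal I$.

## 2 Gradient Descent with Hard Thresholding

Let $\widehat\Sigma=\frac1n\sum_{i=1}^n(X^{(i)}-\bar X)(X^{(i)}-\bar X)^\top$ be the sample covariance matrix of the observations, and let $\widehat\Sigma_0$ be its block diagonal part. For a penalty $\lambda>0$, the objective of [7] is

$$
f(L)=-\langle\widehat\Sigma,LL^\top\rangle+\frac\lambda2\|L^\top\widehat\Sigma_0L-I_r\|_{\rm F}^2 .
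$$

Its gradient is $2\widehat G(L)$, where

$$
\widehat G(L)=-\widehat\Sigma L+\lambda\widehat\Sigma_0L(L^\top\widehat\Sigma_0L-I_r). \tag{2}
$$

The operator $HT(\cdot,s')$ keeps the $s'$ rows of largest Euclidean norm, with ties broken by index, and sets the other rows to zero. Given a step size $\eta>0$, the algorithm iterates

$$
\overline V_{t+1}=HT\big(\overline V_t-2\eta\widehat G(\overline V_t),\,s'\big),\qquad t\ge1. \tag{3}
$$

The starting point is built from an $s'$-sparse initial estimator $\widehat A_0$ by

$$
\widetilde A_0=\widehat A_0(\widehat A_0^\top\widehat\Sigma_0\widehat A_0)^{-1/2},\qquad
\overline V_1=\widetilde A_0\big(I_r+\widetilde A_0^\top\widehat\Sigma\widetilde A_0/\lambda\big)^{1/2}.
$$

In particular, $\overline V_1$ is $s'$-sparse.

## 3 Theoretical Results

**Parameter space.** Let $\lambda_1\ge\dots\ge\lambda_p$ be the generalized eigenvalues of $\Sigma$ with respect to $\Sigma_0$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $\Lambda_r=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, where $r<p$. Choose $K$ with $K^\top\Sigma_0K=I_p$ and $K^\top\Sigma K=\Lambda$, and let $A$ consist of its first $r$ columns. The class $\mathcal P_n$ consists of the laws of $n$ independent $N_p(0,\Sigma)$ vectors such that

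1. $S=\operatorname{supp}(A)$ has at most $s$ elements;
2. the eigenvalues of $\Sigma$ and $\Sigma_0$ lie in $[1/\nu,\nu]$;
3. $\gamma:=\lambda_r-\lambda_{r+1}>0$.

This contains the class of [7], with $s$ the sum of the groupwise sparsity levels. Condition 2 and the identity $\operatorname{Tr}(\Sigma_0^{-1}\Sigma)=p$ give $1\le\lambda_1\le\nu^2$.

**Matrix distance.** The target of the iteration and the loss are

$$
V=A(I_r+\Lambda_r/\lambda)^{1/2},\qquad \operatorname{dist}(V,L)=\min_{P\in\mathcal O(r)}\|VP-L\|_{\rm F}.
$$

### 3.1 Main results

Throughout, $\lambda=\lambda_1/c$ for an arbitrary constant $c>0$. Define

$$
\theta=\frac{\eta\gamma}{\nu},\qquad
\rho=\frac{c\gamma}{8\lambda_1\nu^{5/2}\sqrt{1+c}},\qquad
\epsilon_n=C_*\frac{\lambda_1}{\gamma}\sqrt{\frac{rs'\log p}{n}}, \tag{4}
$$

where $C_*=2520\,c^{-1}(1+c)^{3/2}\nu^{9/2}$.

**Theorem 3.1.** *Suppose that*

$$
\eta\le\frac{c}{4\lambda_1\nu(1+c)},\qquad s'\ge\frac{4s}{\theta^2},\qquad \epsilon_n\le\rho. \tag{5}
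$$

*Then, under every law in $\mathcal P_n$, the following holds with probability at least $1-p^{-s'}$. For every $s'$-sparse $\overline V_1$ with $\operatorname{dist}(V,\overline V_1)\le\rho$ and every $t\ge1$,*

$$
\operatorname{dist}(V,\overline V_{t+1})\le\epsilon_n+(1-\theta/2)^t\operatorname{dist}(V,\overline V_1).
$$

The event does not depend on $\overline V_1$, so the initial estimator may be computed from the same data. The theorem of Gao and Ma follows by comparing constants. To state it, put $\omega=\sqrt{1+\lambda_1^2}\sqrt{1+\lambda_{r+1}^2}$.

**Corollary 3.2** (Theorem 4.1 of [7]). *Let*

$$
\eta\le\frac{c}{12\lambda_1\nu(1+c)^2},\qquad s'\ge\max\Big\{\frac{256s\nu^2}{\gamma^2\eta^2},\,s\Big\}, \tag{6}
$$

*and let $\widehat A_0$ be an $s'$-sparse initial estimator for which*

$$
\operatorname{dist}(V,\overline V_1)\le\frac1{8\sqrt\nu}\min\Big\{\frac{c\gamma}{\sqrt2\,\lambda_1\nu^2(42+25c)},\frac{\sqrt{1+c}}2\Big\}. \tag{7}
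$$

*Assume that*

$$
\frac{\omega}{\gamma^2}\sqrt{\frac{rs\log p}{n}}<c_0 \tag{8}
$$

*with $c_0>0$ sufficiently small. Then there are $C,C'>0$ such that, uniformly over $\mathcal P_n$, with probability at least $1-\exp(-C's'\log(ep/s'))$, every $t\ge1$ satisfies*

$$
\operatorname{dist}(V,\overline V_{t+1})\le C\Big(\frac{s'}s\Big)^{3/2}\frac\omega\gamma\sqrt{\frac{rs\log p}n}+\Big(1-\frac{\eta^2\gamma^2}{64\nu^2}\Big)^t\operatorname{dist}(V,\overline V_1). \tag{9}
$$

*One can take $C=C_*$, $C'=1/3$ and $c_0=c_1\sqrt{s/s'}$, where $c_1$ depends only on $\nu$ and $c$.*

**Outline of proof.** Within distance $\rho$ of $V$, a population gradient step multiplies the error by at most $1-\theta$. Only $3s'$ rows matter in any one iteration, and on these rows the sample step differs from the population step by $O(\theta\epsilon_n)$. Thresholding multiplies the error by at most $1+\sqrt{s/s'}\le1+\theta/2$. Together these facts bound the new error by a convex combination of the old error and $\epsilon_n$. That single inequality keeps the iterates within distance $\rho$ and gives the rate.

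### 3.2 The sample size condition

The statement in [7] does not say what $c_0$ depends on. The induction there needs an error proportional to $\sqrt{rs'\log p/n}$ to fit inside the basin of attraction, so a dependence on $s'/s$ is implicit. The next result shows that such a dependence cannot be removed. It also shows that $c_0$ need not shrink with the eigengap, even though (6) forces $s'/s$ to grow as $\gamma\to0$.

**Proposition 3.3.**

(i) *Corollary 3.2 also holds with $c_0=c_2\gamma^{-1}\sqrt{s/s'}$ and $C=C_*\sqrt\nu$, where $c_2$ depends only on $\nu$ and $c$.*

(ii) *There are fixed values of $\nu,c,\eta,r,s,\gamma$ for which no constants $c_0,C,C'>0$ make Corollary 3.2 valid for all $n$, $p$ and $s'$.*

By part (i), if $\eta$ and $s'$ are within constant factors of their bounds in (6), then $c_0$ depends only on $\nu$, $c$ and those factors. Proposition 3.3 is not used in Appendix A.

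## Appendix A. Proof of Main Results

Put $b=\sqrt{1+c}$, so that $\lambda b^2=\lambda+\lambda_1\ge\max\{\gamma,1+\lambda\}$ and $\|V\|_{\rm op}\le b\sqrt\nu$. With $\delta=21\nu\sqrt{s'\log p/n}$, the definitions (4) read

$$
\rho=\frac{\gamma}{8\lambda b\nu^{5/2}}\le\frac b{\sqrt\nu},\qquad
\epsilon_n=\frac{120\lambda b^3\nu^{7/2}\sqrt r\,\delta}{\gamma}. \tag{10}
$$

The step size condition in (5) reads $4\eta\nu\lambda b^2\le1$, and it implies $\theta\le1/4$.

Let $G$ be the map (2) with $\Sigma,\Sigma_0$ in place of $\widehat\Sigma,\widehat\Sigma_0$. Write $\Delta=\widehat\Sigma-\Sigma$ and $\Delta_0=\widehat\Sigma_0-\Sigma_0$. All arguments are deterministic on the event

$$
B=\big\{\|\Delta_{\mathcal{II}}\|_{\rm op}\le\delta\ \text{ and }\ \|(\Delta_0)_{\mathcal{II}}\|_{\rm op}\le\delta\ \text{ whenever }|\mathcal I|\le3s'\big\}.
$$

**Lemma A.1.** *If $\delta\le1$, then $\mathbb P(B)\ge1-p^{-s'}$.*

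The following propositions treat the population step, the sampling error and thresholding, in that order.

**Proposition A.2.** *If $4\eta\nu\lambda b^2\le1$ and $\|L-V\|_{\rm F}=\operatorname{dist}(V,L)\le\rho$, then*

$$
\|L-2\eta G(L)-V\|_{\rm F}\le(1-\theta)\|L-V\|_{\rm F}.
$$

**Proposition A.3.** *Suppose that $B$ occurs and $\delta\le1$. If $\operatorname{supp}(L)\subseteq\mathcal I$, $|\mathcal I|\le3s'$ and $\|L\|_{\rm op}\le2b\sqrt\nu$, then*

$$
\|(\widehat G(L)-G(L))_{\mathcal I}\|_{\rm F}\le26\lambda b^3\nu^{5/2}\sqrt r\,\delta.
$$

**Proposition A.4.** *Let $s'>s$, let $J$ be the set of rows kept by $HT(Y,s')$, and let $\mathcal I\supseteq S\cup J$. Then*

$$
\|HT(Y,s')-V\|_{\rm F}\le\big(1+\sqrt{s/s'}\big)\|(Y-V)_{\mathcal I}\|_{\rm F}.
$$

### A.1 Proof of Theorem 3.1

By (10), the condition $\epsilon_n\le\rho$ gives $\delta\le\gamma^2/(\lambda b^2)^2\le1$. So Lemma A.1 applies, and we work on $B$.

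Let $d_t=\operatorname{dist}(V,\overline V_t)$ and suppose that $d_t\le\rho$. The update (3) commutes with right multiplication by $P\in\mathcal O(r)$, because $\widehat G(LP)=\widehat G(L)P$ and $P$ preserves row norms. To bound $d_{t+1}$, we may therefore assume that $L=\overline V_t$ satisfies $\|L-V\|_{\rm F}=d_t$. Then $\|L\|_{\rm op}\le2b\sqrt\nu$.

Let $J$ be the set of rows kept in this iteration, and put $\mathcal I=S\cup J\cup\operatorname{supp}(L)$, so that $|\mathcal I|\le3s'$. Since $\sqrt{s/s'}\le\theta/2\le1/8$, the three propositions and (10) give

$$
\begin{aligned}
d_{t+1}&\le(1+\theta/2)\Big[\|L-2\eta G(L)-V\|_{\rm F}+2\eta\|(\widehat G(L)-G(L))_{\mathcal I}\|_{\rm F}\Big]\\
&\le(1+\theta/2)(1-\theta)d_t+60\eta\lambda b^3\nu^{5/2}\sqrt r\,\delta\\
&\le(1-\theta/2)\,d_t+(\theta/2)\,\epsilon_n .
\end{aligned}
$$

In particular $d_{t+1}\le\rho$, so this inequality holds for all $t$ by induction. Iterating it yields $d_{t+1}\le\epsilon_n+(1-\theta/2)^td_1$. ∎

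### A.2 Proof of Corollary 3.2

Condition (6) implies the first two conditions in (5), and the right side of (7) is at most $\rho$. Since $\lambda_1^2\le\nu^2\omega$,

$$
\frac{\epsilon_n}{\rho}\le\frac1{c_1}\sqrt{\frac{s'}s}\cdot\frac\omega{\gamma^2}\sqrt{\frac{rs\log p}n},\qquad\text{where }c_1=\frac{c}{8C_*\nu^{9/2}\sqrt{1+c}}.
$$

Thus (8) with $c_0=c_1\sqrt{s/s'}$ gives $\epsilon_n\le\rho$. Theorem 3.1 now implies (9), because $\lambda_1\le\omega$, $s\le s'$ and $1-\theta/2\le1-\theta^2/64$. The probability bound follows from $\log(ep/s')\le3\log p$, which holds since $p\ge2$. ∎

### A.3 Proof of Proposition A.2

**Step (1): expansion.** Let $R=K^{-1}$. Then $\Sigma_0=R^\top R$ and $\Sigma=R^\top\Lambda R$, and the singular values of $R$ lie in $[\nu^{-1/2},\nu^{1/2}]$. With $W=RL$,

$$
G(L)=R^\top\big[\lambda WW^\top W-(\lambda I_p+\Lambda)W\big].
$$

The only nonzero entries of $U=RV$ are $U_{jj}=u_j:=\sqrt{1+\lambda_j/\lambda}\le b$ for $j\le r$. Since $\lambda u_j^2=\lambda+\lambda_j$, the bracket vanishes at $W=U$. Put $D=L-V$ and $E=RD$. Expanding at $U$ gives $G(L)=R^\top(H_0E+Q)$, where

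$$
\begin{aligned}
H_0E&=\lambda(EU^\top U+UE^\top U+UU^\top E)-(\lambda I_p+\Lambda)E,\\
Q&=\lambda(EE^\top U+EU^\top E+UE^\top E+EE^\top E).
\end{aligned}
$$

By (10), $\|E\|_{\rm F}\le\sqrt\nu\rho\le b$. Hence $\|Q\|_{\rm F}\le4\lambda b\|E\|_{\rm F}^2$, and

$$
2\eta\|R^\top Q\|_{\rm F}\le8\eta\lambda b\nu^{3/2}\rho\,\|D\|_{\rm F}=\theta\|D\|_{\rm F}. \tag{11}
$$

**Step (2): the linear part.** Entry by entry, the linear operator $H_0$ on $\mathbb R^{p\times r}$ is

$$
(H_0Z)_{ij}=\begin{cases}(\lambda_j-\lambda_i)Z_{ij},& i>r,\\ \lambda u_j(u_jZ_{ij}+u_iZ_{ji}),& i\le r.\end{cases}
$$

It multiplies $Z_{ij}$ by $\lambda_j-\lambda_i$ when $i>r$, and it multiplies $Z_{jj}$ by $2\lambda u_j^2$. On each pair $(Z_{ij},Z_{ji})$ with $i<j\le r$, it acts as the rank one matrix $\lambda(u_j,u_i)^\top(u_j,u_i)$, whose nonzero eigenvalue is $\lambda(u_i^2+u_j^2)$. So $H_0$ is self-adjoint, its nonzero eigenvalues lie in $[\gamma,2\lambda b^2]$, and its kernel is $\{U\Omega:\Omega^\top=-\Omega\}$.

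It follows that $HZ:=R^\top H_0(RZ)$ defines a positive semidefinite operator with norm at most $2\nu\lambda b^2$ and kernel $\mathcal K=\{V\Omega:\Omega^\top=-\Omega\}$. For $Z\perp\mathcal K$, taking minima over skew-symmetric $\Omega$, we have

$$
\langle HZ,Z\rangle\ge\gamma\min_\Omega\|RZ-U\Omega\|_{\rm F}^2\ge\frac\gamma\nu\min_\Omega\|Z-V\Omega\|_{\rm F}^2=\frac\gamma\nu\|Z\|_{\rm F}^2 .
$$

Therefore, on the invariant subspace $\mathcal K^\perp$, the eigenvalues of $\mathrm{Id}-2\eta H$ lie in $[0,1-2\theta]$.

**Step (3): conclusion.** For skew-symmetric $\Omega$, the function $x\mapsto\|Ve^{x\Omega}-L\|_{\rm F}^2$ is minimal at $x=0$ by hypothesis. Differentiating gives $\langle D,V\Omega\rangle=0$, so $D\perp\mathcal K$. By Step (2) and (11),

$$
\|L-2\eta G(L)-V\|_{\rm F}\le\|D-2\eta HD\|_{\rm F}+2\eta\|R^\top Q\|_{\rm F}\le(1-2\theta+\theta)\|D\|_{\rm F}.\qquad∎
$$

### A.4 Proof of Proposition A.3

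Subtracting the two gradients gives

$$
\widehat G(L)-G(L)=-\Delta L-\lambda\Delta_0L+\lambda\Delta_0LL^\top\Sigma_0L+\lambda\widehat\Sigma_0LL^\top\Delta_0L.
$$

Since $\operatorname{supp}(L)\subseteq\mathcal I$, the rows in $\mathcal I$ involve $\Delta,\Delta_0,\Sigma_0,\widehat\Sigma_0$ only through their $\mathcal I\times\mathcal I$ submatrices. These have operator norms at most $\delta,\delta,\nu,2\nu$, respectively. Using $1+\lambda\le\lambda b^2$, we obtain

$$
\|(\widehat G(L)-G(L))_{\mathcal I}\|_{\rm F}\le\delta\big(1+\lambda+3\lambda\nu\|L\|_{\rm op}^2\big)\|L\|_{\rm F}\le\delta\cdot13\lambda b^2\nu^2\cdot2b\sqrt{\nu r}.\qquad∎
$$

### A.5 Proof of Proposition A.4

We have $HT(Y,s')-V=(Y-V)_{S\cup J}-Y_{S\setminus J}$, so it suffices to bound the last term when $S\setminus J$ is nonempty. No row of $Y$ in $S\setminus J$ is longer than any row in $J\setminus S$. With $m=|S\cap J|$, it follows that

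$$
\|Y_{S\setminus J}\|_{\rm F}^2\le\frac{s-m}{s'-m}\|Y_{J\setminus S}\|_{\rm F}^2\le\frac s{s'}\|(Y-V)_{\mathcal I}\|_{\rm F}^2 .
$$

The last step uses $V_{J\setminus S}=0$. ∎

### A.6 Proof of Lemma A.1

We use the following bound [5, Theorem II.13]. If $Z$ is an $\ell\times m$ matrix of independent standard normal variables, $\ell\ge m$ and $x>0$, then with probability at least $1-2e^{-x^2/2}$ all singular values of $Z$ are within $\sqrt m+x$ of $\sqrt\ell$.

Fix $\mathcal I$ of size $m=\min\{3s',p\}$. Since $\delta\le1$, we have $m\le n-1$. The matrix $n\widehat\Sigma_{\mathcal{II}}$ has the law of $\Sigma_{\mathcal{II}}^{1/2}Z^\top Z\Sigma_{\mathcal{II}}^{1/2}$ with $\ell=n-1$. Take $x^2=10s'\log p$. Except with probability $2p^{-5s'}$, the singular values of $Z/\sqrt n$ differ from $1$ by at most

$$
a=\frac{1+\sqrt m+x}{\sqrt n}\le7\sqrt{\frac{s'\log p}n}\le1,
$$

and then $\|\Delta_{\mathcal{II}}\|_{\rm op}\le3a\nu\le\delta$. There are at most $p^{3s'}$ such sets, so the total failure probability is at most $2p^{-2s'}\le p^{-s'}$.

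The bound passes to principal submatrices, and hence to smaller sets $\mathcal I$. It also passes to $(\Delta_0)_{\mathcal{II}}$, which is block diagonal with principal submatrices of $\Delta_{\mathcal{II}}$ as its blocks. ∎

## Appendix B. Proof of Proposition 3.3

### B.1 Proof of part (i)

Here $C_1$ denotes positive constants that depend only on $\nu$ and $c$ and may change from line to line. We take $c_2$ small in terms of $\nu$ and $c$.

Condition (8) now gives $\epsilon_n\le C_*c_2$, and (10) gives $\delta\le\epsilon_n$ and $\sqrt r\,\delta\le\gamma\epsilon_n$. So Lemma A.1 applies, and we work on $B$. If $\epsilon_n\le\rho$, then Theorem 3.1 gives (9). Assume therefore that $\rho<\epsilon_n$. By (6), the first term on the right side of (9) is at least

$$
\sqrt\nu\,(s'/s)\,\epsilon_n\ge\sqrt\nu\,\rho/\theta\ge1 .
$$

It thus suffices to prove $d_t\le1$ for all $t$. We do so using the monotonicity of the objective under iterative hard thresholding, an argument that goes back to [2].

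**Step (1): growth of the population objective.** Let $F$ be $f$ with $\Sigma,\Sigma_0$ in place of $\widehat\Sigma,\widehat\Sigma_0$. In the notation of Section A.3, put $\Gamma=WW^\top-UU^\top$ and $N=I_p+\Lambda/\lambda-UU^\top$. Expanding squares gives

$$
F(L)-F(V)=\tfrac\lambda2\big(\|\Gamma\|_{\rm F}^2-2\langle\Gamma,N\rangle\big).
$$

Let $\tau=(\lambda+\lambda_r)/(\lambda+\lambda_{r+1})$. The matrix $UU^\top$ retains the $r$ largest entries of the nonnegative diagonal matrix $UU^\top+\tau N$. By the Eckart–Young theorem [6], it is a nearest matrix of rank at most $r$ in Frobenius norm. Comparing it with $WW^\top$ gives $\|\Gamma\|_{\rm F}^2\ge2\tau\langle\Gamma,N\rangle$, and hence $F(L)-F(V)\ge\gamma\|\Gamma\|_{\rm F}^2/(2b^2)$.

Suppose that $d=\operatorname{dist}(V,L)\le\nu^{-1/2}$, and rotate $W$ so that $E=W-U$ has minimal norm. Then $d/\sqrt\nu\le\|E\|_{\rm F}\le1$. The first order condition used in Section A.3 shows that $U^\top E$ is symmetric, so

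$$
\|UE^\top+EU^\top\|_{\rm F}^2=2\|UE^\top\|_{\rm F}^2+2\|U^\top E\|_{\rm F}^2\ge2\|E\|_{\rm F}^2 .
$$

Since $\Gamma=UE^\top+EU^\top+EE^\top$, we get $\|\Gamma\|_{\rm F}\ge(\sqrt2-1)\|E\|_{\rm F}$, a local form of [14, Lemma 5.4]. Consequently,

$$
F(L)-F(V)\ge\gamma d^2/C_1. \tag{12}
$$

**Step (2): the sample objective.** Let $\mathcal I\supseteq S$ with $|\mathcal I|\le3s'$. Let $L$ and $Z$ be supported in $\mathcal I$, with $\|L-V\|_{\rm F}\le1$. The derivative of $\widehat G$ at $L$ in the direction $Z$ is

$$
-\widehat\Sigma Z+\lambda\widehat\Sigma_0Z(L^\top\widehat\Sigma_0L-I_r)+\lambda\widehat\Sigma_0L(Z^\top\widehat\Sigma_0L+L^\top\widehat\Sigma_0Z).
$$

Replacing the factors $\widehat\Sigma,\widehat\Sigma_0,L$ one at a time by $\Sigma,\Sigma_0,V$ turns this into $HZ$. It changes the rows in $\mathcal I$ by at most $C_1(\delta+\|L-V\|_{\rm F})\|Z\|_{\rm F}$.

Put $\beta=12\nu\lambda b^2$. Then $2H$ has norm at most $\beta/3$, and $\beta\le1/\eta$ by (6). Hence there is $\rho_0\in(0,\nu^{-1/2}/5]$, depending only on $\nu$ and $c$, such that $(\nabla f)_{\mathcal I}$ is $\beta$-Lipschitz on the convex set

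$$
\mathcal B_{\mathcal I}=\{L:\operatorname{supp}(L)\subseteq\mathcal I,\ \|L-V\|_{\rm F}\le5\rho_0\}.
$$

On this set, Proposition A.3 gives $\|(\nabla f-\nabla F)_{\mathcal I}\|_{\rm F}\le C_1\gamma\epsilon_n$. Also $\nabla F(V)=0$.

Now let $L$ be $s'$-sparse with $d=\operatorname{dist}(V,L)\le5\rho_0$. Rotate it so that $\|L-V\|_{\rm F}=d$, which changes neither $f(L)$ nor $F(L)$. Integrating along the segment from $V$ to $L$ and using (12), we obtain

$$
\gamma d^2/C_1-C_1\gamma\epsilon_n\le f(L)-f(V)\le C_1d^2+C_1\gamma\epsilon_n. \tag{13}
$$

**Step (3): induction.** We show that $d_t\le\rho_0$ and $f(\overline V_t)\le f(\overline V_1)$ for all $t$. This holds for $t=1$, because $d_1\le\rho<\epsilon_n\le C_*c_2$. Assume it for $t$. Choose $L=\overline V_t$ and $\mathcal I$ as in Section A.1, and put $Y=L-\eta\nabla f(L)$ and $L^+=HT(Y,s')$. By Proposition A.4 and Step (2),

$$
\|L^+-V\|_{\rm F}\le2(\rho_0+\eta\beta\rho_0+C_1\eta\gamma\epsilon_n)\le5\rho_0 .
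$$

So $L$ and $L^+$ both lie in $\mathcal B_{\mathcal I}$. Since $\beta\le1/\eta$ and $L^+$ is a nearest $s'$-sparse matrix to $Y$,

$$
f(L^+)-f(L)\le\langle\nabla f(L),L^+-L\rangle+\frac{\|L^+-L\|_{\rm F}^2}{2\eta}=\frac{\|L^+-Y\|_{\rm F}^2-\|L-Y\|_{\rm F}^2}{2\eta}\le0 .
$$

Apply (13) to $L^+$ and to $\overline V_1$. Using $\rho\le C_1\gamma$ and $\rho<\epsilon_n$, we find

$$
d_{t+1}^2\le C_1(\rho^2/\gamma+\epsilon_n)\le C_1\epsilon_n\le\rho_0^2 .
$$

This closes the induction, and $\rho_0\le1$ gives the claim. ∎

### B.2 Proof of part (ii)

Take two groups of $n^2$ standard normal coordinates each. Let the first coordinates of the two groups have correlation $1/2$, and let all other correlations be zero. Then $r=1$, $s=2$, $\nu=2$ and $\gamma=1/2$ are admissible. Set $c=1$, take the largest $\eta$ allowed by (6), and let $s'=p$ and $\widehat A_0=A$.

Write $v_t=\overline V_t$, $h_t=v_{t+1}-v_t$ and $|v|=(v^\top\widehat\Sigma_0v)^{1/2}$. As $n\to\infty$, condition (6) eventually holds and the left side of (8) tends to zero. Condition (7) holds with probability tending to one, because $\|v_1-V\|\to0$ in probability. We show that the iterates nevertheless diverge.

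By the Gaussian bound in Section A.6, with probability tending to one all nonzero eigenvalues of $\widehat\Sigma_0$ are at least $1$. Since $0\preceq\widehat\Sigma\preceq2\widehat\Sigma_0$, each $h_t$ lies in the range of $\widehat\Sigma_0$. Therefore $|h_t|\ge\|h_t\|$, and

$$
|h_t|\,|v_t|\ge-h_t^\top v_t\ge2\eta|v_t|^2\big(\lambda(|v_t|^2-1)-2\big).
$$

Once $|v_t|$ exceeds a fixed constant, this gives $|h_t|\ge3|v_t|$, and so $|v_{t+1}|\ge2|v_t|$.

It remains to see that $|v_2|$ exceeds this constant. Condition on the observations of the two correlated coordinates, which determine $v_1$. The entries of $h_1$ at the other $n^2-1$ coordinates of the first group are the sample covariances of those coordinates with a single linear combination of the two correlated ones. In this combination, the coordinate from the second group has coefficient $2\eta$ times the corresponding entry of $v_1$. The sample variance $\sigma^2$ of the combination is therefore bounded away from zero with probability tending to one.

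These entries are conditionally independent $N(0,\sigma^2/n)$ variables, so $\|h_1\|\to\infty$ in probability, while $|v_1|$ stays bounded. Hence $|v_2|\to\infty$ in probability. With probability tending to one, the sequence $(v_t)$ is then unbounded, and (9) fails for every $C$. ∎
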